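\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dirac}{\mathfrak{d}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Nonparametric Identification of Bundle Demand\\ from Product-Level Market Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Market shares record how often each good is bought, but not which goods are bought together. We determine when they nevertheless identify joint purchases and the entire distribution of preferences. The model has any number of goods, random slopes, arbitrarily dependent tastes for products, and conditionally independent random bundle effects. No distribution is parametric. With continuously distributed tastes, identification holds if and only if the graph of interactions between goods is connected. For connected goods with finite bundle effects, the demand function of a single good is enough. For generic homogeneous bundle effects the problem is also stable: all $2^J$ bundle shares can be recovered at the same rate as the $J$ product demands, up to a logarithm when tastes have exponential tails.
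\end{abstract}

\section{Introduction}

Demand systems in industrial organization are commonly estimated from market shares. In the model of Berry, Levinsohn and Pakes (1995, BLP), each consumer buys at most one product, so market shares are choice probabilities. This is no longer true when consumers can buy several products, as in Gentzkow (2007). There are then $2^J$ bundles and only $J$ shares. Many questions turn on the missing information. Examples are the return to a bundle discount, the fraction of households that pay two commodity taxes at once, and the distribution of the welfare effects of a merger.

Dunker, Hoderlein and Kaido (2022, DHK henceforth) identify the distribution of random coefficients in an aggregate model of bundle choice. They consider two goods, assume that the tastes for these goods are conditionally independent and identically distributed, and require the share of every bundle to be observed. They conclude that bundle choice calls for richer data than market shares. In their Section 2.1 they leave open what can be learned when such data are unavailable.

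There is a simple reason to expect a negative answer. If utility is additive across goods, the share of each good depends only on the marginal distribution of the valuation of that good. No amount of price variation then reveals how valuations are correlated, or how many consumers buy two given goods.

Our main result is that, in a large nonparametric class, such separability is the only obstacle. We allow any number of goods. Each pair may be complements, substitutes, unrelated or mutually exclusive, to a degree that varies across consumers. The tastes for products have an unrestricted joint distribution and may depend on the random slopes. Join two goods by an edge if their bundle effect is not identically zero. Theorem \ref{thm:main} shows that market shares identify exactly the distribution of the slopes and bundle effects, together with the joint distribution of tastes within each connected component of this graph. If the graph is connected, everything is identified. It is enough, for instance, that the goods form a chain in which each interacts only with its neighbors. Market shares then reveal how many consumers buy both the first and the last good, although these two do not interact.

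Two further results show how much information the shares contain. First, if the graph is connected and bundle effects are finite, the demand function of any one good determines the distribution of preferences over all bundles (Theorem \ref{thm:one}). Second, passing from product demand to bundle demand is a deconvolution in $J$ dimensions, and one might expect it to be badly ill-posed. For generic homogeneous bundle effects and bounded tastes it is Lipschitz continuous in $L^2$ (Theorem \ref{thm:stable}). Exponential tails cost only a logarithmic factor. In that model, given estimates of the product demands, bundle-level data are not needed to attain essentially the same rate for bundle shares.

The identification results have two substantive requirements. Mean utilities must have full support, and, given the slopes, the bundle effects must be independent of each other and of the tastes for products. DHK use restrictions of both kinds. We show by example that neither independence restriction can simply be dropped.

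\textbf{Related literature:} Fox and Lazzati (2017), Iaria and Wang (2020) and DHK study identification when bundle shares are observed. The closest precedents that use only product-level data are Sher and Kim (2014) and Wang (2021). Sher and Kim show that aggregate demand for items generically identifies combinatorial valuations, and hence the demand for bundles, when there are finitely many consumer types and valuations satisfy substitutability restrictions. We allow a continuum of types and complements, and give a necessary and sufficient condition. Wang inverts product-level shares in a random coefficient logit model with complementarity and studies its identification, including the recovery of bundle shares in particular specifications. We do not need logit errors, although we can accommodate them.

Allen and Rehbeck (2020) identify the distribution of random slopes from mean demand without large support. They do not identify the random intercepts, which here comprise the tastes for products and the bundle effects. Allen and Rehbeck (2022) bound the fraction of consumers for whom two goods are complements. For multinomial choice, identification with dependent tastes for products is due to Fox (2021). Our connectedness condition resembles the one that Berry, Gandhi and Haile (2013) use to invert demand, but it places no restriction on signs.

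We borrow several tools. Endogeneity is handled as in Berry and Haile (2014, BH). Moment conditions replace large support of the characteristics, as in Masten (2018) and DHK. The polyhedral description of demand for indivisible goods is developed by Baldwin and Klemperer (2019), and the reduction of a polyhedron to contributions from its vertices is familiar from Brion (1988). The stability proof adapts the division argument of Malgrange (1956); see also H\"ormander (1983, Section 7.3).

\textbf{Structure of the paper:} Section 2 presents the model and recalls how the product demands are identified. Section 3 states the main results, and Section 4 concludes. The supplement contains two extensions, an estimator, and the proofs.

\section{Preliminaries}

\subsection{Model}

There are $J\ge2$ goods, indexed by $j\in N=\{1,\dots,J\}$. In market $t$, good $j$ has a price $P_{jt}$, exogenous characteristics $X_{jt}=(X^{(1)}_{jt},X^{(2)}_{jt})$, and an unobserved characteristic $\Xi_{jt}$ that may be correlated with prices. As in BH and DHK, the scalar $X^{(1)}_{jt}$ has a nonrandom coefficient, normalized to one. Write
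\[
D_{jt}=X^{(1)}_{jt}+\Xi_{jt},\qquad W_{jt}=(X^{(2)}_{jt},P_{jt})\in\R^d,
\]
and let $W_t$ be the $J\times d$ matrix with rows $W_{jt}'$. We suppress the index of the consumer. Her utility from the bundle $y\in\{0,1\}^J$ is
\begin{equation}\label{eq:utility}
y'u+v(y),\qquad u=D_t+W_t\beta+\eps,\qquad v(y)=\sum_{j<k}\Delta_{jk}y_jy_k .
\end{equation}
The slopes $\beta\in\R^d$ include the price coefficient. The vector $\eps\in\R^J$ collects the tastes for products. The bundle effects $\Delta_{jk}=\Delta_{kj}$ take values in $[-\infty,\infty)$, with the convention $0\cdot(-\infty)=0$. The random coefficients $\theta=(\beta,\eps,\Delta)$ have the same distribution $F$ in every market.

Let $Y(u,v)$ be the lexicographically smallest maximizer of \eqref{eq:utility}. At $(W_t,D_t)=(w,\delta)$, the \emph{bundle shares} and the \emph{product demands} are
\[
\phi_y(w,\delta)=\Pr\big(Y(\delta+w\beta+\eps,v)=y\big),\qquad
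\sigma_j(w,\delta)=\sum_y y_j\phi_y(w,\delta).
\]
The econometrician observes the market shares $S_t=\sigma(W_t,D_t)\in[0,1]^J$. She does not observe any bundle share.

\begin{example}[Bundles]
With $J=2$ and finite $\Delta_{12}$, \eqref{eq:utility} is the bundle model of DHK. Pairwise bundle effects are also common in applications with more goods; see Gentzkow (2007) and Sun (2024). These applications add logit or probit errors, which we treat in Section \ref{sec:ext}.
\end{example}

\begin{example}[Multinomial and multicategory choice]
If all $\Delta_{jk}=-\infty$, we obtain the BLP model with an unknown error distribution. If also $\eps=0$, we obtain the pure characteristics model of Berry and Pakes (2007). If $\Delta_{jk}=-\infty$ only within product categories, the consumer buys at most one brand from each category.
\end{example}

\subsection{Structural Demand}

The function $\sigma$ can be identified by the method of BH, under the following two assumptions.

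\begin{ass}\label{as:inv}
For every $w$, the map $\delta\mapsto\sigma(w,\delta)$ is injective.
\end{ass}

Complementarity is compatible with this assumption; see also Wang (2021). It suffices that $\eps$ has support $\R^J$ given $(\beta,\Delta)$. Indeed, optimality implies
\[
\big(Y(u+h,v)-Y(u,v)\big)'h\ge0 .
\]
If $h_j\ne0$, the inequality is strict on an open set: take $u_j$ and $u_j+h_j$ of opposite signs and the other coordinates of $u$ sufficiently negative. Hence $(\sigma(w,\delta+h)-\sigma(w,\delta))'h>0$ for all $h\neq0$.

\begin{ass}\label{as:iv}
The vectors $\Xi_t$ and $X_t^{(1)}$ are integrable, and there are observed instruments $Z_t$ such that (i) $\E[\Xi_t\mid Z_t,X_t]=0$; (ii) every integrable $h(W_t,S_t)$ with $\E[h(W_t,S_t)\mid Z_t,X_t]=0$ is zero almost surely.
\end{ass}

Suppose that two models satisfy these assumptions and generate the same data. Let $\psi$ and $\bar\psi$ be the inverses in $\delta$ of their demands $\sigma$ and $\bar\sigma$. Both $\psi(W_t,S_t)$ and $\bar\psi(W_t,S_t)$ have conditional mean $X_t^{(1)}$ given $(Z_t,X_t)$, so they are equal. Therefore
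\begin{equation}\label{eq:BH}
\sigma(W_t,D_t)=\bar\sigma(W_t,D_t)\quad\text{almost surely.}
\end{equation}
This is the argument of Theorem 1 in BH. The rest of the paper asks what $\sigma$ reveals.

\section{Identification of the Random Coefficient Distribution}

We first describe the idea for two goods and a constant bundle effect $\Delta>0$. Fix $w$, and suppose that $V=w\beta+\eps$ has a smooth density $f$ with compact support. Good 1 is bought if $u_1>0$, or if $-\Delta<u_1\le0$ and $u_1+u_2+\Delta>0$. The cross effect is therefore the integral of $f$ along a segment:
\[
\frac{\partial\sigma_1}{\partial\delta_2}=\int_{-\Delta}^0 f(s-\delta_1,-\Delta-s-\delta_2)\,ds .
\]
All these segments have the same direction, so Radon inversion is not available. Unlike a line, however, a segment has endpoints. Differentiating along it gives
\begin{equation}\label{eq:two}
\Big(\frac{\partial}{\partial\delta_1}-\frac{\partial}{\partial\delta_2}\Big)\frac{\partial\sigma_1}{\partial\delta_2}
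=f(-\Delta-\delta_1,-\delta_2)-f(-\delta_1,-\Delta-\delta_2).
\end{equation}
Summing over the markets $\delta+n(\Delta,-\Delta)$, $n\ge0$, makes the right side telescope and recovers $f$. When $\Delta=0$ the two endpoints coincide and cancel.

With $J$ goods, the endpoints become the vertices of a polyhedral partition of $\R^J$. With heterogeneous $\Delta$, this partition differs across consumers. The main difficulty is to show that the contributions of the vertices do not cancel, either for a given consumer or in the aggregate. We do so by adding one good at a time along the edges of the interaction graph.

\subsection{Identification from market shares}

We use a support condition and a restriction on $F$.

\begin{ass}\label{as:supp}
For some nonempty open set $O\subset\R^{J\times d}$, every subset of $O\times\R^J$ with positive Lebesgue measure contains $(W_t,D_t)$ with positive probability.
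\end{ass}

\begin{ass}\label{as:F}
(i) $\E e^{c|\beta|}<\infty$ for some $c>0$. (ii) Given $\beta$, the vector $\eps$ and the variables $\Delta_{jk}$, $j<k$, are mutually independent. (iii) For almost every $b$ there is $c(b)>0$ such that $\E\big[e^{c(b)|\Delta_{jk}|}1\{\Delta_{jk}>-\infty\}\mid\beta=b\big]<\infty$ for all $j<k$.
\end{ass}

The set $O$ may be arbitrarily small. The distribution of $\eps$ given $\beta$ is unrestricted. It need not have independent components, moments, a density, or a nonvanishing characteristic function. Bundle effects may have either sign and may be correlated with each other and with $\eps$ through $\beta$. Parts (ii) and (iii) hold automatically if the bundle effects are unknown constants or unknown functions of $\beta$.

Let $\mathcal F$ be the class of distributions that satisfy Assumption \ref{as:F}. By \eqref{eq:BH} and Assumption \ref{as:supp}, the data determine $\sigma$ almost everywhere on $O\times\R^J$. We accordingly call $F,\bar F\in\mathcal F$ \emph{equivalent} if their product demands agree almost everywhere on this set. A feature of $F$ is \emph{identified} if it is shared by all equivalent distributions. Assumptions \ref{as:inv} and \ref{as:iv} play no further role, so the results apply equally when $\sigma$ is obtained in another way.

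The \emph{interaction graph} $G(b)$ has vertex set $N$, and has an edge between $j$ and $k$ if
\[
\Pr(\Delta_{jk}\ne0\mid\beta=b)>0 .
\]

\begin{theorem}\label{thm:main}
Let $F\in\mathcal F$.
\begin{enumerate}
\item[(i)] A distribution $\bar F\in\mathcal F$ is equivalent to $F$ if and only if it gives the same distribution to $(\beta,\Delta)$ and, for almost every $b$ and every connected component $C$ of $G(b)$, the same conditional distribution to $\eps_C=(\eps_j)_{j\in C}$ given $\beta=b$. In that case $\bar\sigma=\sigma$ everywhere.
\item[(ii)] If $G(\beta)$ is connected almost surely, then $F$ is identified. So is every bundle share $\phi_y(w,\delta)$, at every $(w,\delta)$.
\item[(iii)] Suppose that $G(\beta)$ is disconnected with positive probability and that each $\eps_j$ has a continuous conditional distribution function given $\beta$. Then neither $F$ nor $\phi$ is identified.
\end{enumerate}
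\end{theorem}

\begin{remark}\label{rem:obs}
When $G(b)$ does not depend on $b$, connectedness can be read from demand. It fails if and only if the goods split into two nonempty groups such that $\sigma_j$ does not depend on $\delta_k$ whenever $j$ and $k$ lie in different groups. For continuously distributed tastes, market shares thus identify joint purchases unless the goods form separate markets.
\end{remark}

\begin{remark}
Part (ii) identifies the distribution of any function of $\theta$. This includes the individual welfare effect of a simultaneous change in several prices or characteristics. It also includes demand under bundle discounts, even though no such discount appears in the data.
\end{remark}

\subsection{The demand for a single good}

In a connected market the $J$ demand functions are redundant. One of them suffices, and only the characteristics $w_j$ of that good need to vary alongside $\delta$.

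\begin{theorem}\label{thm:one}
Let $F\in\mathcal F$ have finite bundle effects and a connected graph $G(\beta)$, almost surely. Fix $w_2,\dots,w_J$ and a nonempty open set $O_1\subset\R^d$. If $\bar F\in\mathcal F$ satisfies $\bar\sigma_1(w,\delta)=\sigma_1(w,\delta)$ for almost every $(w_1,\delta)\in O_1\times\R^J$, then $\bar F=F$.
\end{theorem}

The other shares are still used in Section 2.2 to recover $\Xi_t$. Once this is done, each of the other $J-1$ demand functions is an overidentifying restriction.

\subsection{The role of independence}

Assumption \ref{as:F}(ii) contains two restrictions. To see that the bundle effects cannot be arbitrarily dependent on each other, let $J=3$ and $\beta=0$, and let $\Delta$ be independent of $\eps$. Suppose that half of the consumers have $\Delta_{12}=1$ as their only nonzero bundle effect, and the other half have $\Delta_{23}=1$. The graph is connected. Yet $\sigma$ depends on the distribution of $\eps$ only through the distributions of $(\eps_1,\eps_2)$ and $(\eps_2,\eps_3)$.

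Unrestricted dependence between $\Delta$ and $\eps$ destroys identification at every continuous positive density.

\begin{proposition}\label{prop:dep}
Let $J=2$ and $\beta=0$. For every continuous, strictly positive density of $(\eps_1,\eps_2,\Delta_{12})$ on $\R^3$, there is another such density with the same product demands and a different function $\phi_{(1,1)}$.
\end{proposition}

\subsection{Stability}

The proofs of Theorems \ref{thm:main} and \ref{thm:one} take limits in $\delta$ and use analytic continuation, so they say little about precision. We now give a quantitative result for the case in which $\Delta$ is finite and common to all consumers. Fix $w$ and let $\pi$ be the distribution of $V=w\beta+\eps$. The pair $(\Delta,\pi)$ determines $\sigma$ and $\phi$ as functions of $\delta$. No independence assumption is involved.

Call $\Delta$ \emph{regular} if, for every $u\in\R^J$, the bundles that maximize \eqref{eq:utility} are affinely independent. For $J=2$ this means $\Delta_{12}\ne0$. Let $B_R=[-R,R]^J$, let $\|\cdot\|_R$ be the $L^2$ norm on $B_{2R}$, and define the Sobolev norm of a finite signed measure by
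\[
\|\nu\|_{H^{-J}}^2=\int(1+|\tau|)^{-2J}|\hat\nu(\tau)|^2d\tau ,
\]
where $\hat\nu$ is its Fourier transform.

\begin{theorem}\label{thm:stable}
(i) Every $\Delta\in\R^{J(J-1)/2}$ outside a finite union of hyperplanes is regular.

(ii) Let $r,m>0$, and let $\Delta$ be regular with entries in $[-r,r]$. There are constants $C,\kappa,R_0$, depending only on $(J,\Delta,r,m)$, with the following property. Let $\pi,\bar\pi$ be probability measures on $\R^J$, and let $\bar\Delta$ have entries in $[-r,r]$. Suppose that $\bar\Delta=\Delta$ or that $\bar\pi$ has a density bounded by $m$. Then the shares generated by $(\Delta,\pi)$ and $(\bar\Delta,\bar\pi)$ satisfy, for all $R\ge R_0$,
\begin{equation}\label{eq:stable}
\|\phi-\bar\phi\|_R+\|\pi-\bar\pi\|_{H^{-J}}+|\Delta-\bar\Delta|
\le CR^{\kappa}\Big(\|\sigma-\bar\sigma\|_R+\pi(B_R^c)+\bar\pi(B_R^c)\Big).
\end{equation}
\end{theorem}

For tastes in a fixed bounded set, the tail terms vanish at a fixed $R$. Since $\sigma$ is a sum of bundle shares, the distances $\|\phi-\bar\phi\|_R$ and $\|\sigma-\bar\sigma\|_R$ are then equivalent, and only a bounded range of $\delta$ is used. For tastes with uniformly exponential tails, an error $\eta$ in the product demands, on a cube with side of order $\log(1/\eta)$, implies an error of order at most $\eta\log^\kappa(1/\eta)$ in the bundle shares.

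The reason is that recovering $\pi$ costs $J$ derivatives, as in \eqref{eq:two}, while integrating $\pi$ over a choice region gains them back. Regularity ensures that the loss is no larger than the gain in any direction.

\begin{remark}
Theorem \ref{thm:stable} concerns the step from $\sigma$ to $\phi$. It does not remove any ill-posedness of the instrumental variables step. With bounded tastes $\sigma$ is not globally injective, so that case is most relevant when $D_t$ is observed. The case of exponential tails is compatible with Assumption \ref{as:inv}.
\end{remark}

\section{Outlook}

In the class studied here, market shares identify the distribution of preferences over bundles whenever the goods are connected by interactions. When they are not, the shares miss only the dependence of tastes across components. Several questions remain open. We have not established a stability bound for heterogeneous bundle effects, and we have not characterized the identified set under general dependence between bundle effects and tastes. It would also be useful to know how the constant in \eqref{eq:stable} grows as interactions become weak, since this governs the value of collecting bundle-level data.

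\appendix
\section{Supplement}

Section \ref{sec:ext} extends the model, Section \ref{sec:est} describes an estimator, and Section \ref{sec:proofs} gives the proofs. We use the following notation.
\begin{center}
\begin{tabular}{rl}
$\hat\nu$: & the Fourier transform $\hat\nu(\tau)=\int e^{-i\tau'u}d\nu(u)$.\\
$A(\partial)$: & the differential operator given by a polynomial $A$, acting on distributions.\\
$\langle A\rangle$: & the function $\langle A\rangle(\tau)=\sum_\alpha|\partial^\alpha A(\tau)|$, summed over all multi-indices.\\
$\dirac_p$: & the unit mass at $p$.
\end{tabular}
\end{center}
A test function is a smooth function with compact support.

\subsection{Extensions}\label{sec:ext}

\subsubsection{Bundle-specific errors}

Add to $v(y)$ an error $e_y$. The errors are i.i.d.\ across bundles and independent of $\theta$. Their distribution is known and satisfies $\E e^{c|e_y|}<\infty$ for some $c>0$. This covers the logit and probit models of bundle choice.

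\begin{theorem}\label{thm:logit}
Theorem \ref{thm:main}(ii) and Theorem \ref{thm:one} hold in this model.
\end{theorem}

\subsubsection{Bundle effects of higher order}

Return to the model without $e_y$, and let
\[
v(y)=\sum_{I\subset N,\,|I|\ge2}\Delta_I\prod_{j\in I}y_j ,
\]
where all $\Delta_I$ are finite. Impose Assumption \ref{as:F} with the $\Delta_I$ in place of the $\Delta_{jk}$.

\begin{theorem}\label{thm:higher}
In this model the distribution of $(\beta,\Delta)$ is identified. If $\E[\Delta_N\mid\beta]\ne0$ almost surely, then $F$ is identified.
\end{theorem}

Connectedness alone is no longer sufficient. Let $J=4$, $\Delta_{13}=\Delta_{23}=1$, $\Delta_{123}=\Delta_{124}=-1$, and let the other effects be zero. Up to a shift of $u_3$, this is $v(y)=-(1-y_1)(1-y_2)y_3-y_1y_2y_4$. Put $s_+=\max(s,0)$ and $h(s)=s_+-(s-1)_+\ge0$. The indirect utility is
\[
(u_3)_++(u_4)_++\max\{-h(u_3),u_1,u_2,u_1+u_2-h(u_4)\}.
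\]
The first and last entries cannot both exceed $\max\{u_1,u_2\}$. The maximum therefore equals
\[
\max\{-h(u_3),u_1,u_2\}+\max\{u_1,u_2,u_1+u_2-h(u_4)\}-\max\{u_1,u_2\}.
\]
Since $Y$ is almost everywhere the gradient of indirect utility, demand depends on the distribution of $\eps$ given $\beta$ only through those of $(\eps_1,\eps_2,\eps_3)$ and $(\eps_1,\eps_2,\eps_4)$.

\subsection{Suggested estimation method}\label{sec:est}

Let $\mathcal M$ consist of the pairs $(\bar\Delta,\bar\pi)$ such that $\bar\Delta$ has entries in $[-r,r]$, $\bar\pi$ has a density bounded by $m$, and $\bar\pi(B_R^c)\le c_1e^{-c_2R}$ for all $R$. Suppose that the true pair lies in $\mathcal M$ and has regular $\Delta$. Let $\eta_T\to0$ and $R_T=c_2^{-1}\log(1/\eta_T)$. Suppose that a first-step estimator $\sigma_T$, based on $T$ markets, satisfies $\|\sigma_T-\sigma\|_{R_T}=O_p(\eta_T)$.

Choose a pair in $\mathcal M$ whose product demands minimize the distance to $\sigma_T$ in $\|\cdot\|_{R_T}$, up to a tolerance $\eta_T$. By the triangle inequality, these demands are within $2\|\sigma_T-\sigma\|_{R_T}+\eta_T$ of $\sigma$. By \eqref{eq:stable}, the implied bundle shares and bundle effects have error $O_p(\eta_T\log^\kappa(1/\eta_T))$. If $\mathcal M$ is restricted to a fixed bounded support, one can hold $R$ fixed, and the error is $O_p(\eta_T)$.

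\subsection{Proofs}\label{sec:proofs}

We use one standard fact repeatedly. If a finite signed measure $\nu$ satisfies $\int e^{c|u|}d|\nu|<\infty$ for some $c>0$, then $\hat\nu$ is real analytic. Such a measure is zero if $\hat\nu$ vanishes on a nonempty open set, or if all its moments vanish.

Lemmas \ref{lem:vertex} and \ref{lem:flat} hold for any number $J\ge1$ of goods. A \emph{valuation} is a function $v:\{0,1\}^J\to[-\infty,\infty)$ that is finite at $0$ and at the unit vectors. Let $|v|$ be the largest absolute value among its finite values. Let $M(u)$ be the set of maximizers of $y'u+v(y)$. Call $p\in\R^J$ a \emph{vertex} if $M(p)$ affinely spans $\R^J$, and let $\mathcal V$ be the set of vertices.

Consider the finitely many lines through the origin that are orthogonal to $J-1$ linearly independent vectors in $\{-1,0,1\}^J$. Let $\mathcal A$ contain one nonzero vector from each line, and set
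\[
Q(\tau)=\prod_{a\in\mathcal A}a'\tau .
\]
This polynomial does not depend on $v$.

\begin{lemma}\label{lem:vertex}
For every valuation, $\mathcal V$ is finite and lies in the ball of radius $c_J|v|$ about the origin, where $c_J$ depends only on $J$. For every real function $h$ on bundles, $Q(\partial)h(Y(\cdot,v))$ is supported in $\mathcal V$.
\end{lemma}

\begin{proof}
A vertex solves $J$ linearly independent equations $(y-\tilde y)'p=v(\tilde y)-v(y)$ with finite right sides. Only finitely many coefficient matrices can occur. This proves the first claim.

If $u_0$ is not a vertex, the differences of elements of $M(u_0)$ span a proper subspace. Adding unit vectors extends it to a hyperplane, so some $a\in\mathcal A$ is orthogonal to all these differences. On a small ball around $u_0$ we have $M(u)\subset M(u_0)$. Moving along $a$ does not change utility differences within $M(u_0)$. Thus $Y$ is constant along segments in this ball that are parallel to $a$. The factor $a'\partial$ of $Q(\partial)$ annihilates $h(Y)$ there.
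\end{proof}

Call a bounded measurable function $f$ \emph{degenerate} if $A(\partial)f=0$ for some nonzero polynomial $A$. Products of such polynomials show that the degenerate functions form a linear space. This space contains every bounded measurable function that does not depend on one of the coordinates. Write $f\simeq g$ if $f-g$ is degenerate.

\begin{lemma}\label{lem:flat}
(a) Let $f$ be degenerate on $\R^n\times\R$, $n\geq1$, and suppose that the limits $f^\pm(u)=\lim_{s\to\pm\infty}f(u,s)$ exist. Then $f^+\simeq f^-$ on $\R^n$.

(b) Let $v$ be a random valuation with $\E e^{c|v|}<\infty$ for some $c>0$. Suppose that $K(u)=\E Y_j(u,v)$ is not degenerate. If $\nu$ is a finite signed measure and $K*\nu$ is degenerate, then $\nu=0$.
\end{lemma}

\begin{proof}
(a) Write the polynomial that annihilates $f$ as $\tau_{n+1}^\ell A_1(\tau)$, where $A_0=A_1(\cdot,0)$ is not zero. Take test functions $\rho$ on $\R^n$ and $\rho_0$ on $\R$, with $\int\rho_0=1$. The function $g=f*A_1(\partial)(\rho\otimes\rho_0)$ is smooth and bounded, and its $\ell$th derivative in the last coordinate is zero. Hence $g$ does not depend on that coordinate. Since derivatives of $\rho_0$ integrate to zero, dominated convergence shows that the limits of $g$ at $\pm\infty$ are $f^\pm*A_0(\partial)\rho$. These agree for every $\rho$, so $A_0(\partial)(f^+-f^-)=0$.

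(b) Since $Q(\partial)K\neq0$, there is a test function $\rho$ for which
\[
g=K*Q(\partial)\rho=\E\big[Y_j(\cdot,v)*Q(\partial)\rho\big]
\]
is not zero. The function inside the expectation is bounded by $\|Q(\partial)\rho\|_{L^1}$. By Lemma \ref{lem:vertex}, it vanishes outside the ball of radius $c_J|v|+r_\rho$, where $r_\rho$ bounds the support of $\rho$. Thus $g$ decays exponentially, and $\hat g$ is analytic and not identically zero.

If $A(\partial)(K*\nu)=0$ with $A\ne0$, then $A(\partial)(g*\nu)=0$. Hence $A(i\tau)\hat g(\tau)\hat\nu(\tau)=0$ for all $\tau$. The continuous function $\hat\nu$ vanishes on a dense set, so $\nu=0$.
\end{proof}

The next lemma allows us to condition on the slopes. Define
\[
q_j(u\mid b)=\E[Y_j(u+\eps,v)\mid\beta=b],
\]
so that $\sigma_j(w,\delta)=\E q_j(\delta+w\beta\mid\beta)$. Let $F_\beta$ be the distribution of $\beta$.

\begin{lemma}\label{lem:cond}
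Let $F,\bar F\in\mathcal F$. Fix $j$ and the rows of $w$ other than $w_j$. Suppose that $\sigma_j=\bar\sigma_j$ for almost all $(w_j,\delta)\in O_j\times\R^J$, where $O_j$ is nonempty and open. Then $F_\beta=\bar F_\beta$, and for $F_\beta$-almost every $b$ we have $q_j(\cdot\mid b)=\bar q_j(\cdot\mid b)$ almost everywhere.
\end{lemma}

\begin{proof}
For a test function $\rho$, let $g(\cdot,b)=q_j(\cdot\mid b)*\rho$. Each derivative of $g$ in its first argument is bounded uniformly in $b$. The function $\E g(\delta+w\beta,\beta)$ is the convolution of $\sigma_j$ with $\rho$ in $\delta$. It is continuous, so it is the same under $F$ and $\bar F$ for all $w_j\in O_j$ and all $\delta$.

Fix $w_j\in O_j$. For a multi-index $\alpha$, put $m_\alpha(\delta)=\E[\beta^\alpha g(\delta+w\beta,\beta)]$. Differentiation under the expectation gives
\[
\partial_{w_j}^\alpha\,\E g(\delta+w\beta,\beta)=\partial_{\delta_j}^{|\alpha|}m_\alpha(\delta).
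\]
Hence $m_\alpha-\bar m_\alpha$ is a polynomial in $\delta_j$ when the other coordinates are fixed. It tends to zero as $\delta_j\to-\infty$, because $Y_j$ does. It is therefore zero. By Assumption \ref{as:F}(i), equality of all these moments implies the equality of measures
\[
g(\delta+wb,b)\,dF_\beta(b)=\bar g(\delta+wb,b)\,d\bar F_\beta(b)\qquad\text{for every }\delta .
\]
Take $\int\rho=1$ and let $\delta_j\to+\infty$. Then $Y_j\to1$, which gives $F_\beta=\bar F_\beta$. Now set $\delta=0$ and let $\rho$ range over a countable family of test functions that is dense in $L^1$. For almost every $b$, the bounded function $z\mapsto(q_j-\bar q_j)(wb-z\mid b)$ integrates to zero against the whole family. It vanishes almost everywhere.
\end{proof}

Fix a value $b$ at which parts (ii) and (iii) of Assumption \ref{as:F} hold, and work conditionally on $\beta=b$. For $S\subset N$, let $v_S$ be the restriction of $v$ to bundles of goods in $S$, and let $\mu_S$ be the distribution of $-\eps_S$. For $j\in S$, define functions on $\R^S$ by
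\[
K_{j,S}(u_S)=\E Y_j(u_S,v_S),\qquad q_{j,S}=K_{j,S}*\mu_S .
\]
By independence, $q_{j,S}$ is the demand for $j$ when only the goods in $S$ are available. In particular $q_{j,N}=q_j(\cdot\mid b)$. Also, $|v_S|$ has an exponential moment. For $l\notin S$, let $\lambda_{S,l}$ be the distribution of $-(\Delta_{kl})_{k\in S}$ restricted to the event that all its entries are finite. This measure has mass at most one and has an exponential moment.

\begin{lemma}\label{lem:graph}
(a) Let $j\in S$, $l\notin S$ and $T=S\cup\{l\}$. Let the superscripts $\pm$ denote limits as $u_l\to\pm\infty$. These limits exist at every point, and
\begin{align}
K_{j,T}^-&=K_{j,S},& K_{j,T}^+&\simeq K_{j,S}*\lambda_{S,l},\label{eq:limK}\\
q_{j,T}^-&=q_{j,S},& q_{j,T}^+&\simeq K_{j,S}*\lambda_{S,l}*\mu_S.\label{eq:limq}
\end{align}
(b) If $j\in S$ and the subgraph of $G(b)$ induced by $S$ is connected, then $K_{j,S}$ is not degenerate.
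\end{lemma}

\begin{proof}
(a) For each consumer, a sufficiently negative $u_l$ rules out good $l$ and leaves the choice problem on $S$. A sufficiently positive $u_l$ forces the purchase of $l$ and leaves the problem on $S$ with $u_k$ replaced by $u_k+\Delta_{kl}$. The limits exist by dominated convergence, and the formulas at $-\infty$ follow.

At $+\infty$, split the expectation according to the set $I=\{k\in S:\Delta_{kl}=-\infty\}$. By independence, the event $I=\emptyset$ contributes the stated convolution. For each nonempty $I$, the contribution does not depend on $u_k$ for $k\in I$, and so is degenerate.

(b) The derivative of $K_{j,\{j\}}$ is a probability measure. Its Fourier transform is nonzero near the origin, so no nonzero $A(\partial)$ annihilates it. Thus $K_{j,\{j\}}$ is not degenerate.

A connected set can be built from $\{j\}$ by adding one adjacent good at a time. Suppose that $K_{j,S}$ is not degenerate, that $l\notin S$ is adjacent to a good in $S$, and that $K_{j,S\cup\{l\}}$ is degenerate. Lemma \ref{lem:flat}(a) and \eqref{eq:limK} give
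\[
K_{j,S}*(\lambda_{S,l}-\dirac_0)\simeq0 .
\]
Lemma \ref{lem:flat}(b) then gives $\lambda_{S,l}=\dirac_0$. This says that $\Delta_{kl}=0$ almost surely for all $k\in S$, which contradicts adjacency.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:main}]
(i) Let $\bar F$ be equivalent to $F$. The set $O$ contains a product of open sets, one for each row of $w$. By Fubini's theorem, Lemma \ref{lem:cond} applies to each $j$. Thus $F_\beta=\bar F_\beta$, and for almost every $b$ we have $q_{j,N}=\bar q_{j,N}$ almost everywhere for all $j$. Fix such a $b$. Equality almost everywhere passes to the limits in Lemma \ref{lem:graph}(a), again by Fubini's theorem. Hence, for $j\in S$ and $l\notin S$,
\begin{equation}\label{eq:same}
q_{j,S}=\bar q_{j,S},\qquad q^+_{j,S\cup\{l\}}=\bar q^+_{j,S\cup\{l\}}\qquad\text{almost everywhere.}
\end{equation}

We claim that if $K_{j,S}=\bar K_{j,S}$ and this function is not degenerate, then
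\begin{equation}\label{eq:step}
\mu_S=\bar\mu_S\qquad\text{and}\qquad\lambda_{S,l}=\bar\lambda_{S,l}\quad\text{for all }l\notin S .
\end{equation}
The first equality follows from $K_{j,S}*(\mu_S-\bar\mu_S)=0$ and Lemma \ref{lem:flat}(b). Next, \eqref{eq:limq}, \eqref{eq:same} and the same lemma give $(\lambda_{S,l}-\bar\lambda_{S,l})*\mu_S=0$. Since $\hat\mu_S\ne0$ near the origin, the Fourier transform of $\lambda_{S,l}-\bar\lambda_{S,l}$ vanishes there. It is analytic, which proves the claim.

Apply \eqref{eq:step} with $S=\{j\}$, where $K_{j,S}=\bar K_{j,S}=1\{u_j>0\}$. The distributions of $\Delta_{jl}$ agree on $\R$, and the remaining mass is at $-\infty$. By independence, $\Delta$ has the same conditional distribution under $F$ and $\bar F$. So $K_{j,S}=\bar K_{j,S}$ for all $j$ and $S$. If $C$ is a component of $G(b)$ and $j\in C$, Lemma \ref{lem:graph}(b) and \eqref{eq:step} give $\mu_C=\bar\mu_C$.

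Conversely, suppose that the stated distributions agree. Given $\beta=b$, all bundle effects between different components vanish almost surely. Utility is then additive across components, and the choice within a component $C$ is $Y(u_C,v_C)$. Its distribution is the same under $F$ and $\bar F$. Hence $\sigma=\bar\sigma$ everywhere.

(ii) This follows from (i) and Assumption \ref{as:F}(ii).

(iii) There is a set $C\ne N$ with $1\in C$ such that $\mathcal B=\{b:C\text{ is a component of }G(b)\}$ has positive probability. Fix $k\notin C$. Let $H_j(\cdot\mid b)$ be the conditional distribution function of $\eps_j$. For $s\in\{0,1\}$, define $F^s\in\mathcal F$ by changing only the conditional distribution of $\eps$, and only for $b\in\mathcal B$. Give it the density
\[
1+s\,\big(2H_1(\eps_1\mid b)-1\big)\big(2H_k(\eps_k\mid b)-1\big)
\]
with respect to the product of the conditional distributions of $\eps_C$ and $\eps_{N\setminus C}$. Each $H_j(\eps_j\mid b)$ is uniform, so these two marginals are unchanged. By (i), $F^0$ and $F^1$ are both equivalent to $F$.

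Let $\delta_l\to-\infty$ for all $l\ne1,k$. The difference between the values of $\Pr(Y_1=Y_k=1)$ under $F^1$ and $F^0$ converges to
\[
\int_{\mathcal B}\ \prod_{j\in\{1,k\}}H_j(-\delta_j-w_j'b\mid b)\big(1-H_j(-\delta_j-w_j'b\mid b)\big)\,dF_\beta(b).
\]
The integral of this expression over $(\delta_1,\delta_k)\in\R^2$ is positive, by continuity of the $H_j$ and Tonelli's theorem. Thus $F^0$ and $F^1$ have different bundle shares.
\end{proof}

\begin{proof}[\rm\bf Proof of Remark \ref{rem:obs}]
If the graph is disconnected, there are no cross effects between components. Conversely, suppose that $\sigma_j$ does not depend on $\delta_k$. Apply Lemma \ref{lem:cond} to $F$ and the distribution obtained by adding one to $\eps_k$. It shows that $q_{j,N}$, and hence $q_{j,\{j,k\}}$, is almost everywhere periodic in $u_k$. The limits of $q_{j,\{j,k\}}$ at $\pm\infty$ therefore agree almost everywhere. The argument for \eqref{eq:step} gives $\lambda_{\{j\},k}=\dirac_0$. So $j$ and $k$ are not adjacent.
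\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:one}]
Lemma \ref{lem:cond} gives $F_\beta=\bar F_\beta$. For almost every $b$ it also gives \eqref{eq:same}, and hence the claim \eqref{eq:step}, for $j=1$. Fix such a $b$. Relabel goods $2,\dots,J$ so that each $S_n=\{1,\dots,n\}$ is connected in $G(b)$.

We show by induction that the bundle effects within $S_n$ have the same distribution under $F$ and $\bar F$. This is trivial for $n=1$. If it holds for $n<J$, then $K_{1,S_n}=\bar K_{1,S_n}$, and this function is not degenerate by Lemma \ref{lem:graph}(b). By \eqref{eq:step}, $\lambda_{S_n,n+1}=\bar\lambda_{S_n,n+1}$. The left side has mass one, so $(\Delta_{k,n+1})_{k\le n}$ has the same distribution under $F$ and $\bar F$. Independence completes the induction. Finally, \eqref{eq:step} with $S=N$ gives $\mu_N=\bar\mu_N$.
\end{proof}

\begin{proof}[\rm\bf Proof of Proposition \ref{prop:dep}]
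Use the coordinates $(s,a,c)=(\eps_1+\eps_2+\Delta_{12},\,\eps_1,\,\eps_1+\Delta_{12})$, and let $I=1\{\delta_1+\delta_2+s>0\}$. If $c>a$, then apart from ties,
\begin{align*}
Y_1&=(1-I)1\{\delta_1+a>0\}+I\,1\{\delta_1+c>0\},\\
Y_2&=(1-I)1\{\delta_2+s-c>0\}+I\,1\{\delta_2+s-a>0\},\\
Y_1Y_2&=I\big(1\{\delta_1+c>0\}+1\{\delta_2+s-a>0\}-1\big).
\end{align*}
Let $g\ne0$ be a test function supported in $(0,1)^2$, and put $h=\partial_1\partial_2(\partial_1-\partial_2)g$. Then $h(z)$ integrates to zero against every bounded function of $z_1$ alone, of $z_2$ alone, or of $z_1+z_2$ alone. Let $\rho_-$ and $\rho_+$ be smooth probability densities supported in $(-2,-1)$ and $(2,3)$. Define
\[
f_1(s,a,c)=\rho_-(a)h(c,s-c)+\rho_+(c)h(a,s-a).
\]
This function is smooth, has integral zero, and has compact support in $\{c>a\}$. Adding a small multiple of it to the given density yields a continuous positive density.

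Integrating against $f_1$ amounts to summing over the two types $(s,a,z_1)$ and $(s,z_1,c)$, with $s=z_1+z_2$, and integrating against $\rho_-(a)\rho_+(c)h(z)$. Terms that depend only on $(s,a,c)$ contribute nothing. Up to such terms, the sum of $Y_j$ over the two types is $1\{\delta_j+z_j>0\}$, which also contributes nothing. Hence $\sigma$ is unchanged. The corresponding sum of $Y_1Y_2$ is
\[
I\,1\{\delta_1+z_1>0\}+I\,1\{\delta_2+z_2>0\}.
\]
These are the indicators of two cones with apex $-\delta$. The first has edges $(0,1)$ and $(1,-1)$, and the second has edges $(1,0)$ and $(-1,1)$. Integrating $h$ along the edges gives $(\partial_1g-\partial_2g)(-\delta)$. This is not identically zero, since $g\neq0$ has compact support.
\end{proof}

The following version of Malgrange's inequality is used for Theorem \ref{thm:stable}.

\begin{lemma}\label{lem:div}
Let $\mathcal E$ be a finite-dimensional normed space of entire functions on $\mathbb C^J$. There are an integer $\ell\geq0$ and a finite positive measure $\gamma$ on the closed unit ball of $\mathbb C^J$ such that
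\[
s^\ell\,\|g\|\,|H(0)|\le\int|g(sz)H(sz)|\,d\gamma(z)
\]
for all $g\in\mathcal E$, all entire $H$, and all $0<s\le1$.
\end{lemma}

\begin{proof}
Since $\mathcal E$ has finite dimension, there is $\ell$ such that no nonzero $g\in\mathcal E$ has a zero Taylor polynomial of order $\ell$ at the origin. Let $[g]$ be the sum of the absolute values of the coefficients of this polynomial. It is a norm on $\mathcal E$. For $g_s(z)=g(sz)$ we have $[g_s]\ge s^\ell[g]\ge cs^\ell\|g\|$. On $|z|<2$ the Taylor remainder of $g_s$ is at most $Cs^{\ell+1}\|g\|$. Hence $|g_s|\le C_1[g_s]$ there, with $C_1$ independent of $g$ and $s$.

For $g\neq0$, the function $g_s/[g_s]$ therefore lies in the set $\mathcal K$ of holomorphic functions $h$ on $|z|<2$ with $|h|\le C_1$ and $[h]=1$. By Montel's theorem, $\mathcal K$ is compact under locally uniform convergence.

Each $h_0\in\mathcal K$ is not identically zero on some complex line through the origin. Its zeros on this line are isolated, so it has no zero on some circle $\{e^{i\varphi}z_0:\varphi\in\R\}$ with $0<|z_0|\le1$. All $h$ near $h_0$ satisfy $|h|\ge c_0>0$ on this circle. By the mean value property, $|H(0)|$ is at most $c_0^{-1}$ times the average of $|hH|$ over the circle, for every entire $H$. Cover $\mathcal K$ by finitely many such neighborhoods and add the weighted circle measures. The sum $\gamma_0$ satisfies $|H(0)|\le\int|hH|\,d\gamma_0$ for all $h\in\mathcal K$. Apply this to $g_s/[g_s]$ and $H(s\,\cdot)$, and take $\gamma=\gamma_0/c$.
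\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:stable}]
(i) If $M(u)$ is affinely dependent, it contains a minimal affinely dependent set $Z$. There are nonzero numbers $c_y$, $y\in Z$, unique up to scale, with $\sum c_y=0$ and $\sum c_yy=0$. Since utility is constant on $Z$, we obtain $\sum c_yv(y)=0$. This is one of finitely many linear equations in $\Delta$.

To see that the equation is nontrivial, take distinct $y^0,y^1\in Z$. The set $Z\setminus\{y^1\}$ is affinely independent. So some affine function equals one at $y^0$ and zero on $Z\setminus\{y^0,y^1\}$. Multiply it by an affine function that equals one at $y^0$ and zero at $y^1$. The product $h$ has degree at most two, and $\sum c_yh(y)=c_{y^0}\ne0$. As $y_j^2=y_j$, it follows that $\sum c_yy_jy_k\ne0$ for some $j<k$.

(ii) Constants below depend only on $(J,\Delta,r,m)$ and may change from line to line. Choose $R_0\ge Jr+1$ with $\mathcal V\subset B_{R_0/2}$. In Steps 1--3, assume that $\bar\Delta=\Delta$ and that $\pi,\bar\pi$ are supported in $B_R$. Let $\nu$ be the difference between the two distributions of $-V$, and let $\Omega_y=\{u:y\in M(u)\}$. Writing $Y_j$ for $Y_j(\cdot,v)$, we have almost everywhere
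\[
\phi_y-\bar\phi_y=1_{\Omega_y}*\nu,\qquad s_j:=\sigma_j-\bar\sigma_j=Y_j*\nu .
\]

\emph{Step 1: the structure at a vertex.} Let $p\in\mathcal V$. By regularity, $M(p)$ consists of $J+1$ affinely independent bundles. For $y\in M(p)$, the region $\Omega_y$ coincides near $p$ with the simplicial cone
\[
\Gamma_{p,y}=\{u:(y-\tilde y)'(u-p)\ge0\text{ for all }\tilde y\in M(p)\}.
\]
Each edge of this cone is orthogonal to $J-1$ of the vectors $y-\tilde y$. So the edges are generated by linearly independent vectors $a_1,\dots,a_J\in\pm\mathcal A$. Put
\[
L_{p,y}(\tau)=\prod_{k=1}^Ja_k'\tau,\qquad\omega_{p,y}(\tau)=\prod_{k=1}^J(1+|a_k'\tau|)^{-1}.
\]
Then $L_{p,y}$ divides $Q$, and $L_{p,y}(\partial)1_{\Gamma_{p,y}}=|\det(a_1,\dots,a_J)|\,\dirac_p$. By Lemma \ref{lem:vertex},
\begin{equation}\label{eq:points}
Q(\partial)1_{\Omega_y}=\sum_{p\in\mathcal V}A_{p,y}(\partial)\dirac_p,\qquad
Q(\partial)Y_j=\sum_{p\in\mathcal V}A_p^j(\partial)\dirac_p .
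\end{equation}
Here $A_{p,y}$ is a nonzero multiple of $Q/L_{p,y}$ if $y\in M(p)$, it is zero otherwise, and $A_p^j=\sum_yy_jA_{p,y}$. These polynomials are homogeneous of the same degree, or zero.

Let $y\in M(p)$. By affine independence, the indicator of $y$ agrees on $M(p)$ with an affine function of the bundle. So near $p$, the function $1_{\Omega_y}$ is almost everywhere an affine function of $Y_1,\dots,Y_J$. Since $Q(\partial)$ annihilates constants, $A_{p,y}$ is a linear combination of $A_p^1,\dots,A_p^J$. Leibniz's rule gives $\langle Q\rangle\le C\langle A_{p,y}\rangle\langle L_{p,y}\rangle$ and $\langle L_{p,y}\rangle\le C/\omega_{p,y}$. Hence
\begin{equation}\label{eq:weights}
\omega_{p,y}\le C\sum_j\frac{\langle A_p^j\rangle}{\langle Q\rangle}\qquad\text{on }\R^J .
\end{equation}
Let $\omega$ be the sum of the $\omega_{p,y}$ over $p\in\mathcal V$ and $y\in M(p)$.

\emph{Step 2: an upper bound for the bundle shares.} Every set $M(u)$ is contained in $M(p)$ for some vertex $p$. To see this, take $y\in M(u)$. The recession cone of the polyhedron $\Omega_y$ is an orthant, so $\Omega_y$ contains no line. Its nonempty face $\{\tilde u:M(u)\subset M(\tilde u)\}$ thus has an extreme point $p$. The constraints active at $p$ have rank $J$, so $p\in\mathcal V$. In particular, $\mathcal V$ is not empty.

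For a nonempty set $I$ of bundles, consider the largest utility loss from choosing a member of $I$ in place of an optimal bundle. As a function of $u$, it is nonnegative and is the maximum of finitely many affine functions, so it attains its minimum. If $I$ is contained in no $M(p)$, this minimum is positive. There are finitely many $I$. Hence there is $\eta>0$ such that, at each $u$, the bundles with loss at most $\eta$ all lie in a single $M(p)$. Consequently there is $r_0>0$ such that, on each ball of radius $r_0$, all optimal bundles lie in a single $M(p)$. On that ball, $\Omega_y$ coincides with $\Gamma_{p,y}$ if $y\in M(p)$, and is empty otherwise.

Take a partition of unity that consists of lattice translates of one test function supported in a ball of radius $r_0$. Let $\zeta$ be one of these translates. In the coordinates $u=p+\sum_kx_ka_k$, the cone $\Gamma_{p,y}$ is the positive orthant. Integrate by parts once in each $x_k$ for which $|a_k'\tau|\ge1$. This shows that the Fourier transform of $\zeta1_{\Gamma_{p,y}}$ is bounded in absolute value by $C\omega_{p,y}$, uniformly over the translates.

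Let $\chi_0$ be the sum of the $O(R^J)$ translates whose supports meet $B_{3R}$. On $B_{2R}$ we have $1_{\Omega_y}*\nu=(\chi_01_{\Omega_y})*\nu$. Also $\omega(\tau)\ge c(1+|\tau|)^{-J}$. Plancherel's theorem gives
\begin{equation}\label{eq:upper}
\|\phi-\bar\phi\|_R+\|\pi-\bar\pi\|_{H^{-J}}\le CR^J\|\omega\hat\nu\|_{L^2}.
\end{equation}

\emph{Step 3: a lower bound for the product demands.} Let $n$ be the degree of $Q$. Let $\mathcal E$ be the space of functions $\sum_{p\in\mathcal V}A_p(z)e^{-ip'z}$, where the $A_p$ are complex polynomials of degree at most $n$. This representation is unique, and we use the norm $\sum_p\langle A_p\rangle(0)$. For $\tau\in\R^J$, the function
\[
g_\tau(z)=\sum_{p\in\mathcal V}A_p^j\big(i(\tau+z)\big)e^{-ip'(\tau+z)}
\]
lies in $\mathcal E$. By homogeneity, its norm is $\sum_p\langle A_p^j\rangle(\tau)$.

The function $\hat\nu$ is entire. By \eqref{eq:points}, $g_\tau(z)\hat\nu(\tau+z)$ is the Fourier transform of $Q(\partial)s_j$ at $\tau+z$. This distribution is supported in $\mathcal V+B_R\subset B_{3R/2}$. Fix a test function $\chi$ that is supported in $B_2$ and equals one near $B_{3/2}$, and put $\chi_z(u)=\chi(u/R)e^{-iz'u}$. Then
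\begin{align*}
g_\tau(z)\hat\nu(\tau+z)&=\int s_j(u)\,Q(-\partial)\big[\chi_z(u)e^{-i\tau'u}\big]du\\
&=\sum_{|\alpha|\le n}\frac{(\partial^\alpha Q)(i\tau)}{\alpha!}\int s_j(u)\big[(-\partial)^\alpha\chi_z\big](u)\,e^{-i\tau'u}du .
\end{align*}
For $|z|\le1/R$, the derivatives of $\chi_z$ up to order $n$ are bounded by a constant and supported in $B_{2R}$. Since $Q$ is homogeneous, $|(\partial^\alpha Q)(i\tau)|\le\langle Q\rangle(\tau)$. By Plancherel's theorem,
\[
\Big(\int\frac{|g_\tau(z)\hat\nu(\tau+z)|^2}{\langle Q\rangle(\tau)^2}\,d\tau\Big)^{1/2}\le C\|s_j\|_R\qquad\text{for }|z|\le1/R .
\]
For each $\tau$, apply Lemma \ref{lem:div} with $g=g_\tau$, $H=\hat\nu(\tau+\cdot)$ and $s=1/R$. Divide by $\langle Q\rangle(\tau)$, take the $L^2$ norm in $\tau$, and use Minkowski's integral inequality. The result is
\[
\Big\|\sum_p\frac{\langle A_p^j\rangle}{\langle Q\rangle}\,\hat\nu\Big\|_{L^2}\le CR^\ell\|s_j\|_R .
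\]
Together with \eqref{eq:weights} and \eqref{eq:upper}, this yields
\begin{equation}\label{eq:known}
\|\phi-\bar\phi\|_R+\|\pi-\bar\pi\|_{H^{-J}}\le CR^{J+\ell}\|\sigma-\bar\sigma\|_R .
\end{equation}

\emph{Step 4: unequal bundle effects.} Keep the supports in $B_R$, but allow $\bar\Delta\ne\Delta$. If $|\delta_l|>2R-1$, then $|\delta_l+V_l|>Jr$. In both models, good $l$ is then bought exactly when $\delta_l>0$.

Fix $j\ne k$, and let $\delta_l\in(-2R,-2R+1)$ for all $l\ne j,k$. The integral of $\sigma_j$ over $\delta_j\in[-2R,2R]$ equals
\[
\begin{cases}
2R+\E V_j+\Delta_{jk}&\text{if }\delta_k\in(2R-1,2R),\\
2R+\E V_j&\text{if }\delta_k\in(-2R,-2R+1).
\end{cases}
\]
Average over these unit intervals and subtract, and do the same for $\bar\sigma_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Delta}
|\Delta-\bar\Delta|\le CR^{1/2}\|\sigma-\bar\sigma\|_R .
\end{equation}

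If $Y(u,v)=y$ and $Y(u,\bar v)=\tilde y\ne y$, then
\[
0\le(y-\tilde y)'u+v(y)-v(\tilde y)\le C|\Delta-\bar\Delta| .
\]
So the two choices differ only on finitely many slabs of width at most $C|\Delta-\bar\Delta|$. Since $\bar\pi$ has a bounded density on $B_R$, the shares generated by $(\Delta,\bar\pi)$ and by $(\bar\Delta,\bar\pi)$ differ by at most $CR^{J-1}|\Delta-\bar\Delta|$ at every $\delta$. Apply \eqref{eq:known} to $(\Delta,\pi)$ and $(\Delta,\bar\pi)$. The triangle inequality and \eqref{eq:Delta} give \eqref{eq:stable} for measures supported in $B_R$.

\emph{Step 5: unbounded tastes.} Let $t_R=\pi(B_R^c)+\bar\pi(B_R^c)$. The $H^{-J}$ norm is bounded by a constant times the total variation norm. Hence the left side of \eqref{eq:stable} is always at most $CR^{J/2}$, and we may assume $t_R\le1/2$. Replace $\pi$ and $\bar\pi$ by their conditional distributions on $B_R$. This changes each of them by at most $2t_R$ in total variation. It therefore changes every norm in \eqref{eq:stable} by at most $CR^{J/2}t_R$. It at most doubles the density bound. Steps 1--4, with $2m$ in place of $m$, complete the proof.
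\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:logit}]
With the errors included, $v$ is still a random valuation, and $|v|$ has an exponential moment given $\beta$. Lemmas \ref{lem:vertex}--\ref{lem:cond} are unchanged. In Lemma \ref{lem:graph}(a), the errors of the bundles that contain $l$ have the same joint distribution as the errors of those that do not, and they are independent of $\theta$. So \eqref{eq:limK} and \eqref{eq:limq} continue to hold. The function $K_{j,\{j\}}(u_j)=\Pr(u_j+e_1-e_0>0)$ is known, and its derivative is a probability measure. These are the only properties of $K_{j,\{j\}}$ used in Lemma \ref{lem:graph}(b), in the necessity part of Theorem \ref{thm:main}(i), and in Theorem \ref{thm:one}.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{thm:higher}]
Lemma \ref{lem:cond} applies, so we may condition on $\beta=b$. Fix $j$ and $S\subset N\setminus\{j\}$, and put
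\[
\Sigma_{j,S}=\sum_{\emptyset\ne I\subset S}\Delta_{I\cup\{j\}} .
\]
Successively let $u_l\to+\infty$ for $l\in S$, and $u_l\to-\infty$ for the other $l\ne j$. Then $q_j$ converges to $\Pr(u_j+\eps_j+\Sigma_{j,S}>0)$. This identifies the distribution of $\eps_j+\Sigma_{j,S}$ for every $S$. By independence and induction on $|S|$, the characteristic function of each $\Delta_{S\cup\{j\}}$ is, near the origin, a ratio of identified nonvanishing functions. It is analytic, so it is identified. This identifies the distribution of $\Delta$, and with it $K(u)=\E Y_1(u,v)$.

Suppose that $K$ is degenerate. Applying Lemma \ref{lem:flat}(a) to $u_J,\dots,u_2$ in turn shows that
\[
g(u_1)=\sum_{S\subset N\setminus\{1\}}(-1)^{J-1-|S|}\Pr(u_1+\Sigma_{1,S}>0)
\]
is degenerate on $\R$. The signs sum to zero, so we may subtract $1\{u_1>0\}$ from each probability. It follows that $g$ is integrable and, by M\"obius inversion,
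\[
\int g=\sum_{S\subset N\setminus\{1\}}(-1)^{J-1-|S|}\,\E\Sigma_{1,S}=\E\Delta_N\ne0 .
\]
But an integrable degenerate function has a continuous Fourier transform that vanishes on a dense set, so it is zero. This contradiction shows that $K$ is not degenerate. Since $q_1=K*\mu_N$, Lemma \ref{lem:flat}(b) identifies $\mu_N$.
\end{proof}

\end{document}
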